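# Minimax rates and asymptotic normality for the conditional high risk point when its location is smoother than the hazard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the time $\theta(z)$ at which a conditional hazard peaks, from independent uncensored lifetimes with a functional covariate. The hazard is $s$-smooth in time ($s\ge2$), has a uniformly nondegenerate peak, and is $\alpha$-Hölder in the covariate ($\alpha\le1$). The map $\theta(\cdot)$ is $\beta$-Hölder at $z$, with $\beta\ge\alpha$. The usual bound for kernel estimates on a ball of radius $r$ has a covariate bias $r^\alpha$. By comparing lifetimes only within cells of diameter $\rho$, we reduce it to $r^\beta+\rho^{2\alpha}$. For an unknown covariate law restricted only by a lower bound on its small ball probabilities, we determine the minimax rate up to constants in two cases: infinite-dimensional normed spaces, and dimension $D$ with small ball bound of order $r^D$, where the rate has an elbow. For $s>2$ and undersmoothed tuning, the estimate is asymptotically normal.

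## 1 Introduction

When the explanatory variable is a curve, nonparametric estimates usually pool the observations that fall in a small ball around the curve of interest (Ferraty and Vieu, 2006). The probability of the ball governs the variance, and the variation of the conditional law across the ball governs the bias. Such balls have little mass, so convergence is slow (Mas, 2012; Meister, 2016) and the order of the bias matters a great deal.

### Hazard and conditional hazard

If a lifetime $X$ has density $f^z$ and survival function $S^z$ given $Z=z$, its conditional hazard is $h^z=f^z/S^z$. The maximizer $\theta(z)$ of $h^z$ is the high risk point. Kernel estimates of $h^z$ for functional $Z$ were studied by Ferraty, Rabhi and Vieu (2008) and Quintela-del-Río (2008). Nearest neighbour and local linear versions appear in Attouch and Belabed (2014) and Goutal *et al.* (2022).

Rabhi, Keddani and Hammou (2015) maximize the kernel estimate. With covariate bandwidth $r$, time bandwidth $b$ and small ball probability $\phi_z(r)$, their Theorem 2 states the almost complete rate

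$$O(r^{b_1}+b^{b_2})+O_{a.co.}\Big(\sqrt{\frac{\log n}{nb^3\phi_z(r)}}\Big),\tag{1}$$

where $b_1,b_2$ are Hölder exponents of the conditional distribution function. Their Theorem 4 states asymptotic normality at speed $(nb^3\phi_z(r))^{1/2}$. Rabhi, Soltani and Traore (2015) consider mixing samples. Without covariates, the optimal rate for locating an $s$-smooth peak is $n^{-\gamma}$ (see Tsybakov, 1990, for densities), where

$$\gamma=\frac{s-1}{2s+1}.$$

In all the work on the high risk point that we know, the covariate bias is set by the regularity of the whole conditional law. Yet the location of the peak may be much more regular than its height; under proportional hazards it does not move at all. Pooling cannot fully exploit this. A mixture of hazards with a common peak peaks earlier, because the individuals at greatest risk leave first (Vaupel and Yashin, 1985).

We give the hazard an exponent $\alpha\le1$ and the location an exponent $\beta\ge\alpha$. Under the hypotheses of Section 2 we prove three results.

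- A new estimate has sub-Gaussian error, with covariate bias $r^\beta+\rho^{2\alpha}$, in any semi-metric space (Theorem 1). With a single cell, the exponent $b_1=\alpha$ in (1) already becomes $\min(\beta,2\alpha)$.
- It is minimax over covariate laws obeying a small ball lower bound (Theorem 2). In dimension $D$, with bound of order $r^D$, the minimax rate is
$$n^{-2/(\Gamma+\max\{\Gamma,\,D/(2\alpha)\})},\qquad \Gamma=\frac1\gamma+\frac D\beta .$$
In infinite dimension a single cell is optimal, and the exponent $\min(\beta,2\alpha)$ cannot be improved.
- For $s>2$ and undersmoothed tuning it is asymptotically normal (Theorem 3). If there are few cells relative to the number of observations in the ball, it has the variance of the classical estimate under a weaker bias condition.

Several ideas are borrowed. Matched pairs were used to remove nuisance hazards by Holt and Prentice (1974). Close pairs give second order bias in Robins *et al.* (2008). Elbows of the same form occur for variance functions (Shen *et al.*, 2020) and treatment effects (Kennedy *et al.*, 2024). Our lower bound varies the covariate law together with the nuisance, as in Robins *et al.* (2009), and matches moments, as in Lepski *et al.* (1999). To our knowledge, the pair estimate of the high risk point and its minimax rates are new.

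Section 2 gives the model and the estimate. Section 3 establishes the rates and their optimality, and Section 4 the limit law. The lemmas are proved in Section 5.

## 2 Nonparametric estimation with functional data

Let $(Z_i,X_i)$, $1\le i\le n$, $n\ge2$, be independent copies of $(Z,X)$, with $X>0$ and $Z$ in a semi-metric space $(\mathcal F,d)$. Fix $z\in\mathcal F$ and a compact interval $\mathcal S\subset(0,T)$. Balls $B(z,r)$ are closed, and $\phi_z(r)=\mathbb P(Z\in B(z,r))$. For $g\in C^{\ell}[0,T]$ with $\ell=\lfloor s\rfloor$, put

$$\|g\|_s=\max_{j\le \ell}\|g^{(j)}\|_\infty+\sup_{t\ne t'}\frac{|g^{(\ell)}(t)-g^{(\ell)}(t')|}{|t-t'|^{s-\ell}} .$$

Fix $s\ge2$, $0<\alpha\le1$, $\beta\ge\alpha$ and $L,\kappa,\eta>0$. We assume the following for all $y,y'\in B(z,1)$.

**(H1)** $\|h^y\|_s\le L$.

**(H2)** $\sup_{[0,T]}|h^y-h^{y'}|\le L\,d(y,y')^\alpha$.

**(H3)** There is $\theta(y)$ such that $[\theta(y)-\eta,\theta(y)+\eta]\subset\mathcal S$ and $(h^y)'(\theta(y))=0$. On this interval $(h^y)''\le-\kappa$. On the rest of $\mathcal S$, $h^y\le h^y(\theta(y))-\kappa\eta^2/2$.

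**(H4)** $|\theta(y)-\theta(z)|\le L\,d(y,z)^\beta$.

**(H5)** The kernel $k$ is $C^2$ and supported in $[-1,1]$. It satisfies $\int k=1$ and $\int u^jk(u)\,du=0$ for integers $1\le j<s-1$.

We write $\theta=\theta(z)$. The letters $c,C$ denote positive constants that depend only on the fixed quantities above.

**Remark 1** If $h^y$ and $(h^y)'$ are both $\alpha$-Hölder in $y$, as in the setting of (1), then (H4) holds near $z$ with $\beta=\alpha$. A model with $\beta>\alpha$ is $h^y(t)=e^{m(y)}h_0(t-\tau(y))$, with $\tau$ more regular than $m$. Unlike Rabhi, Keddani and Hammou (2015), we ask for second derivatives and curvature uniformly near $z$, and not only at $z$.

### The functional kernel estimates

Let $r,b\in(0,1]$, $k_b(u)=b^{-1}k(u/b)$ and $\bar H_b(u)=\int_u^\infty k_b$. Let $N_0$ be the number of $Z_i$ in $B(z,r)$. The classical estimates with a flat covariate kernel are

$$\tilde f(t)=\frac1{N_0}\sum_{Z_i\in B(z,r)}k_b(t-X_i),\qquad \tilde S(t)=\frac1{N_0}\sum_{Z_i\in B(z,r)}\bar H_b(t-X_i).$$

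Let $\tilde\theta$ be the smallest maximizer of $\tilde f/\tilde S$ on $\mathcal S$. If $N_0=0$, or $\tilde S$ is not positive on $\mathcal S$, take a fixed point of $\mathcal S$. We use $\tilde\theta$ only as a pilot.

Partition $B(z,r)$ into $M$ deterministic measurable cells of diameter at most $\rho$. The choice $M=1$, $\rho=2r$ is always available. Let $n_l$ be the number of $Z_i$ in cell $l$, and set

$$N=\sum_{l:\,n_l\ge2}n_l,\qquad \nu=\mathbb EN .$$

Put $w_{ij}=1/(N(n_l-1))$ if $i\ne j$ and $Z_i,Z_j$ both lie in cell $l$. Put $w_{ij}=0$ otherwise. These weights are symmetric, and they sum to one when $N>0$. Define

$$\widehat\Psi(t)=\sum_{i,j}w_{ij}\,g_t(X_i,X_j),\qquad g_t(x,x')=k_b'(t-x)\bar H_b(t-x')+k_b(t-x)k_b(t-x').$$

With $\hat I=[\tilde\theta-\eta/4,\tilde\theta+\eta/4]$, our estimate is

$$\hat\theta=\tilde\theta-\eta/4+\operatorname{Leb}\{t\in\hat I:\widehat\Psi(t)>0\}.\tag{2}$$

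If $\widehat\Psi$ changes sign once on $\hat I$, from positive to negative, then $\hat\theta$ is the crossing point. Formula (2) is the rearrangement device of Dette, Neumeyer and Pilz (2006).

**Remark 2** With one cell, $\widehat\Psi$ is the numerator $\tilde f'\tilde S+\tilde f^2$ of $(\tilde f/\tilde S)'$, with its diagonal terms removed. The gain from small cells comes from the following identity, valid for any two lifetime laws:

$$\tfrac12(f_1'S_2+f_2'S_1)+f_1f_2=\tfrac12S_1S_2\{h_1'+h_2'-(h_1-h_2)^2\}.\tag{3}$$

It follows from $f=hS$ and $f'=(h'-h^2)S$. Near the peak, $h_1'+h_2'$ is controlled by the locations of the two peaks. The difference between the hazards enters only through its square.

## 3 Estimation of the maximum of the conditional hazard function

Throughout, set

$$B_n=r^\beta+\rho^{2\alpha}+b^{s-1}.$$

**Theorem 1** *Under (H1)–(H5), for every law of $Z$, every choice of $r$, $b$ and cells, and every $x\ge1$,*

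$$\mathbb P\Big(|\hat\theta-\theta|>C\Big\{B_n+\frac{x}{\sqrt{\nu b^3}}\Big\}\Big)\le Ce^{-cx^2}.\tag{4}$$

*Moreover,*

$$\nu\ge c\min\{n\phi_z(r),\,(n\phi_z(r))^2/M\}.\tag{5}$$

*In particular, $\mathbb E|\hat\theta-\theta|\le C\{B_n+(\nu b^3)^{-1/2}\}$, and*

$$\hat\theta-\theta=O(B_n)+O_{a.co.}\Big(\sqrt{\frac{\log n}{\nu b^3}}\Big).$$

**Proof.** Write $\mathbb P^Z,\mathbb E^Z,\operatorname{Var}^Z$ for conditioning on $Z_1,\dots,Z_n$, and put $I_0=[\theta-\eta/2,\theta+\eta/2]$. We use four lemmas.

**Lemma 1** *Inequality (5) holds, and $\mathbb P(N\le\nu/2)\le e^{-\nu/32}$.*

**Lemma 2** *Let $N>0$ and $U=\sum w_{ij}g_{ij}(X_i,X_j)$. Suppose that $|g_{ij}|\le G$ and $\mathbb E^Zg_{ij}(X_i,X_j)^2\le V$ whenever $w_{ij}>0$. Then $\operatorname{Var}^ZU\le3V/N$, and for $u>0$,*

$$\mathbb P^Z(|U-\mathbb E^ZU|\ge u)\le2\exp\{-cNu^2/(V+Gu)\}.$$

**Lemma 3** *If $N>0$ and $r,b$ are small enough, then for $t\in I_0$,*

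$$\mathbb E^Z\widehat\Psi(t)=-a(t)(t-\theta)+R(t),\qquad |R(t)|\le CB_n,\quad a(t)\ge c .$$

*If $s>2$, then $a(t)\to a_*:=S^z(\theta)^2|(h^z)''(\theta)|$ as $r\to0$ and $t\to\theta$, uniformly in the covariates.*

**Lemma 4** *If $r$, $b$ and $1/(Nb^3)$ are small enough, then $\mathbb P^Z(|\tilde\theta-\theta|>\eta/8)\le e^{-cNb^3}$.*

Put $v=(\nu b^3)^{-1/2}$. Since $|\hat\theta-\theta|$ is bounded, we may assume that $r$, $b$ and $xv$ are smaller than any fixed constant. Then $x^2\le\nu b^3\le\nu$. By Lemmas 1 and 4, the event $\{N>\nu/2,\ |\tilde\theta-\theta|\le\eta/8\}$ has probability at least $1-Ce^{-cx^2}$. On this event $[\theta-\eta/8,\theta+\eta/8]\subset\hat I\subset I_0$, and

$$\hat\theta-\theta=\int_{\hat I}e(t)\,dt,\qquad e(t)=\mathbf 1\{\widehat\Psi(t)>0\}-\mathbf 1\{t<\theta\}.\tag{6}$$

Let $t\in I_0$ satisfy $|t-\theta|\ge C_1B_n$, with $C_1$ large. By Lemma 3, $\mathbb E^Z\widehat\Psi(t)$ has the sign of $\theta-t$ and modulus at least $c|t-\theta|$. The densities $f^y$ are bounded by $L$ on $[0,T]$, so Lemma 2 applies to $g_t$ with $G=Cb^{-2}$ and $V=Cb^{-3}$. Hence

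$$\mathbb E^Z|e(t)|\le2\exp\{-cNb^3(t-\theta)^2\}.\tag{7}$$

When $N>\nu/2$, the integral of $|e|$ over $\{t\in I_0:|t-\theta|\ge C_1B_n+xv\}$ therefore has conditional mean at most $Cve^{-cx^2}$. By Markov's inequality it exceeds $v$ with probability at most $Ce^{-cx^2}$. The remaining $t$ contribute at most $2(C_1B_n+xv)$ to (6). This proves (4).

The two consequences follow by integrating (4) and by taking $x=C\sqrt{\log n}$. $\square$

We now show that the bound is optimal. Let $\mathcal F$ be a normed space and $d$ its distance. Let $\varphi:(0,1]\to(0,1/2]$ be continuous and nondecreasing, with $\varphi(0+)=0$. Define

$$\mathcal R_n=\inf_{\check\theta}\sup\mathbb E|\check\theta-\theta(z)|.$$

The infimum is over all estimates. The supremum is over all models that satisfy (H1)–(H4) and $\phi_z(u)\ge\varphi(u)$ for $0<u\le1$. To exclude a degenerate class we assume:

**(H6)** Some positive $C^\infty$ function $h_0$ on $[0,T]$ satisfies (H1) with $L/2$ in place of $L$, and (H3) with $2\kappa,2\eta$ in place of $\kappa,\eta$.

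A concave parabola shows that (H6) holds when $\mathcal S$ has length at least $4\eta$ and $L$ is large. From here on, constants may also depend on $D$, $\varphi$ and $h_0$.

**Theorem 2** *Assume (H6). In each of the following cases $\mathcal R_n\asymp\epsilon_n$, and the estimate (2), suitably tuned, attains this rate.*

*(i) If $\dim\mathcal F=D$, $1\le D<\infty$, and $\varphi(u)=c_0u^D$, then, with $\Gamma=1/\gamma+D/\beta$,*

$$\epsilon_n=\begin{cases}n^{-1/\Gamma},& D/(2\alpha)\le\Gamma,\\[2pt] n^{-2/(\Gamma+D/(2\alpha))},& D/(2\alpha)>\Gamma.\end{cases}$$

*(ii) If $\dim\mathcal F=\infty$, then $\epsilon_n=r_n^{\min(\beta,2\alpha)}$, where $r_n$ solves $r^{\min(\beta,2\alpha)}=(n\varphi(r))^{-\gamma}$.*

**Proof.** *Upper bounds.* Take $b=\epsilon_n^{1/(s-1)}$. Since $1/\gamma=2+3/(s-1)$, Theorem 1 shows that it suffices to arrange $r^\beta+\rho^{2\alpha}\le C\epsilon_n$ and $\nu\ge c\epsilon_n^{-1/\gamma}$.

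In case (ii), take $r=r_n$ and one cell. In case (i), take

$$r=\epsilon_n^{1/\beta},\qquad \rho=\min\{n^{-1/D},\epsilon_n^{1/(2\alpha)}\}.\tag{8}$$

The minimum equals its first term exactly when $D/(2\alpha)\le\Gamma$. In both regimes $\rho\le r$, $n\rho^D\le1$ and $n^2r^D\rho^D=\epsilon_n^{-1/\gamma}$. The ball can be split into $M\le(5r/\rho)^D$ cells, so (5) gives $\nu\ge cn^2r^D\rho^D$.

*Lower bounds.* These follow from one construction.

**Lemma 5** *Assume (H6), and fix an integer $K\ge2$. There is $\kappa_0>0$ such that the following holds for $n\ge16$.*

*Let $0<\rho\le r\le1/2$ and $M\ge0$. Let $z,z_1,\dots,z_M$ be points of $B(z,r)$ at mutual distances at least $\rho/2$. Let $m_0,m\ge0$ satisfy $m_0+2Mm\le1$, $\lambda:=2nm\le1$, and*

$$m_0+m\,\#\{l:z_l\in B(z,u)\}\ge2\varphi(u),\qquad 0<u\le2r.\tag{9}$$

*Let $0<\epsilon\le\kappa_0r^\beta$, and also $\epsilon\le\kappa_0\rho^{2\alpha}$ if $M\ge1$. If*

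$$(nm_0+M\lambda^2)\,\epsilon^{1/\gamma}+M\lambda^{K+1}\le\kappa_0,\tag{10}$$

*then $\mathcal R_n\ge\epsilon/8$.*

We apply the lemma for large $n$, with $\epsilon$ a small constant multiple of $\epsilon_n$.

(a) Consider case (i) with $D/(2\alpha)\le\Gamma$, or case (ii) with $\beta\le2\alpha$. Take $2r=\epsilon_n^{1/\beta}$, $M=m=0$ and $m_0=2\varphi(2r)$. Then (9) holds and $nm_0\asymp\epsilon_n^{-1/\gamma}$, which gives (10).

(b) Consider case (i) with $D/(2\alpha)>\Gamma$. Take $r,\rho$ as in (8), and a maximal $\rho$-separated subset of $B(z,r)$ containing $z$. By comparison of volumes, it has at most $(3r/\rho)^D$ points, and at least $(u/(2\rho))^D$ of them lie in $B(z,u)$ for $u\le r$. So (9) holds with $m_0=m=2c_0(4\rho)^D$.

Here $M\lambda^2\le Cn^2r^D\rho^D=C\epsilon_n^{-1/\gamma}$. Also $nm_0\asymp\lambda\asymp n\rho^D$ is a negative power of $n$, while $M$ grows polynomially. Thus $M\lambda^{K+1}\to0$ for a large fixed $K$, and (10) follows.

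(c) Consider case (ii) with $\beta>2\alpha$. Take $\rho=r_n$ and $r=\epsilon_n^{1/\beta}\ge\rho$. By Riesz's lemma, the sphere of radius $\rho$ about $z$ contains arbitrarily many $\rho/2$-separated points. Take $m_0=2\varphi(\rho)$, $m=2\varphi(2r)/M$, and $M$ so large that $M\lambda^2\le1/n$. Then (9) holds and $nm_0=2\epsilon_n^{-1/\gamma}$, which gives (10). $\square$

**Remark 3** Whenever $\beta>\alpha$, the rate in (i) is faster by a power of $n$ than the rate for $\beta=\alpha$. For example, let $s=3$, $D=3$ and $\alpha=1/4$. Using only the regularity of the hazard gives $n^{-2/31}$. If the peak is Lipschitz, Theorem 1 gives $n^{-2/19}$ with one cell, and the minimax rate is $n^{-2/13}$.

In (ii), $\varphi(u)=c_0\exp(-u^{-p})$ gives $(\log n)^{-\min(\beta,2\alpha)/p}$. When $\beta\ge2\alpha$, this is the square of the rate for $\beta=\alpha$.

**Remark 4** The tuning uses $\eta$, $s$, $\beta$ and $\varphi$. It uses $\alpha$ as well, except in the first regime of (i). The lower bounds concern an unknown covariate law, and the least favourable laws are atomic near $z$. We do not claim these lower bounds for a known law, for a particular Gaussian law, or for densities bounded away from zero.

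## 4 Asymptotic normality

In this section the model is fixed, and $f,S,h,h''$ denote $f^z,S^z,h^z,(h^z)''$ evaluated at $\theta$. By (H1) and (H3), $h>0$ and $0<S<1$. Put

$$\sigma^2=\frac{h\int k'^2}{S\,h''^2},\qquad \pi_n=\frac1N\sum_{l:\,n_l\ge2}\frac{n_l}{n_l-1}\in(0,1].$$

**Theorem 3** *Assume (H1)–(H5) with $s>2$. Suppose that $r,b\to0$, $\nu b^5\to\infty$ and $\nu b^3B_n^2\to0$. Then*

$$\Big(\frac{Nb^3}{1+\pi_n(1-S)/S}\Big)^{1/2}(\hat\theta-\theta)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2).$$

*If also $M=o(n\phi_z(r))$, then $(nb^3\phi_z(r))^{1/2}(\hat\theta-\theta)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2)$.*

**Proof.** By Lemma 1 and Markov's inequality, $Nb^5\to\infty$ and $Nb^3B_n^2\to0$ in probability. Passing to subsequences, it suffices to treat deterministic covariates for which these limits hold and $\pi_n\to\pi\in[0,1]$. Put $v=(Nb^3)^{-1/2}$ and $\xi_n=\{\widehat\Psi(\theta)-\mathbb E^Z\widehat\Psi(\theta)\}/v$.

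**Lemma 6** *Under these conditions, $\xi_n\xrightarrow{\mathcal D}\mathcal N\big(0,\ f\{S^2+\pi S(1-S)\}\int k'^2\big)$.*

We have

$$\partial_tg_t(x,x')=k_b''(t-x)\bar H_b(t-x')+k_b(t-x)k_b'(t-x').$$

Lemma 2 then gives $\operatorname{Var}^Z\{\widehat\Psi(t)-\widehat\Psi(\theta)\}\le C(t-\theta)^2/(Nb^5)$. Together with Lemma 3, this shows that for each fixed $u$,

$$\widehat\Psi(\theta+vu)/v=\xi_n-a_*u+o_{\mathbb P}(1).$$

The limit law of $\xi_n$ is continuous, so the two indicators $\mathbf 1\{\widehat\Psi(\theta+vu)>0\}$ and $\mathbf 1\{\xi_n>a_*u\}$ agree with probability tending to one.

By Lemma 4, (6) holds with probability tending to one. Substitute $t=\theta+vu$ there and fix $A>0$. By dominated convergence, the part $|u|\le A$ of the integral for $(\hat\theta-\theta)/v$ equals

$$\int_{-A}^A\big(\mathbf 1\{\xi_n>a_*u\}-\mathbf 1\{u<0\}\big)\,du+o_{\mathbb P}(1).$$

The last integral is $\xi_n/a_*$ truncated at $\pm A$. By (7), the remaining part is bounded by a variable of mean at most $C\int_A^\infty e^{-cu^2}du$ for large $n$. Letting $A\to\infty$ gives $(\hat\theta-\theta)/v=\xi_n/a_*+o_{\mathbb P}(1)$. The first claim now follows from Lemma 6, $a_*=S^2|h''|$ and $f=hS$.

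For the second claim, note that $N_0-M\le N\le N_0$ and $\pi_n\le2M/N$. Hence $N/(n\phi_z(r))\to1$ and $\pi_n\to0$ in probability. $\square$

**Remark 5** The variance $\sigma^2$ is that of Theorem 3 of Rabhi, Keddani and Hammou (2015), evaluated for a flat covariate kernel and divided by $h''^2$. To centre at $\theta$, the bound (1) requires $r^\alpha$ to be negligible. Theorem 3 above requires this only of $r^\beta+\rho^{2\alpha}$. The condition $\nu b^5\to\infty$ is the analogue of the one used for the density mode by Eddy (1980).

## 5 Proofs of technical lemmas

We write $f_i,S_i,h_i$ for $f^{Z_i},S^{Z_i},h^{Z_i}$. By (H1), when $Z_i\in B(z,1)$ we have $S_i\ge e^{-LT}$ on $[0,T]$ and $\|f_i\|_s+\|S_i\|_s\le C$.

**Proof of Lemma 1.** Let $p_l$ be the probability of cell $l$. Then

$$\nu=\sum_lnp_l\{1-(1-p_l)^{n-1}\}\ge c\sum_l\min\{np_l,(np_l)^2\}.$$

Either the cells with $np_l\ge1$ carry half of the mass $\phi_z(r)$, or the other cells do. The first case gives $\nu\ge cn\phi_z(r)$. The second gives $\nu\ge c(n\phi_z(r))^2/M$ by the Cauchy–Schwarz inequality.

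For the tail we use Theorem 1 of Boucheron, Lugosi and Massart (2009) in the following form. Let $W\ge0$ be a function of independent variables, and let $W_i\ge0$ not depend on the $i$th of them. If $0\le W-W_i\le1$ and $\sum_i(W-W_i)^2\le2W$, then

$$\mathbb P(W\le\mathbb EW-t)\le\exp\{-t^2/(4\mathbb EW)\},\qquad 0<t\le\mathbb EW .$$

Deleting an observation lowers $N$ by at most 2, and only if that observation is counted in $N$. So the result applies to $W=N/2$, with $t=\nu/4$. $\square$

**Proof of Lemma 2.** We follow Hoeffding (1963). Order each cell with $n_l\ge2$ at random and form $\lfloor n_l/2\rfloor$ disjoint ordered pairs. Give each pair the weight $n_l/(N\lfloor n_l/2\rfloor)\le3/N$. These weights sum to one, and the expected weight of $(i,j)$ is $w_{ij}$.

Thus $U-\mathbb E^ZU$ is an average over orderings of sums of independent centred variables. Each sum has variance at most $3V/N$ and terms bounded by $6G/N$. By Jensen's inequality, the variance bound and Bernstein's bound on the moment generating function pass to the average. $\square$

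**Proof of Lemma 3.** For $i\ne j$,

$$\mathbb E^Zg_t(X_i,X_j)=(k_b*f_i')(t)\,(k_b*S_j)(t)+(k_b*f_i)(t)\,(k_b*f_j)(t).$$

By (H1), (H5) and Taylor's formula, this equals $(f_i'S_j+f_if_j)(t)+O(b^{s-1})$. The symmetry of $w_{ij}$ and identity (3) give

$$\mathbb E^Z\widehat\Psi(t)=\sum_{i,j}w_{ij}S_i(t)S_j(t)\Big\{h_i'(t)-\tfrac12\big(h_i(t)-h_j(t)\big)^2\Big\}+O(b^{s-1}).$$

By (H2), the square is at most $L^2\rho^{2\alpha}$. By (H1), (H3) and (H4), $|h_i'(\theta)|\le L^2r^\beta$. The expansion therefore holds with

$$a(t)=-\sum_{i,j}w_{ij}S_i(t)S_j(t)\int_0^1h_i''(\theta+u(t-\theta))\,du .$$

If $Lr^\beta\le\eta/2$, then $h_i''\le-\kappa$ on $I_0$, so $a(t)\ge\kappa e^{-2LT}$.

If $s>2$, then (H1), (H2) and the Arzelà–Ascoli theorem show that $h^y\to h^z$ in $C^2[0,T]$ as $d(y,z)\to0$. This gives the limit of $a(t)$. $\square$

**Proof of Lemma 4.** Put

$$Y=\sup_{\mathcal S}|\tilde f-\mathbb E^Z\tilde f|+\sup_{\mathcal S}|\tilde S-\mathbb E^Z\tilde S|.$$

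The inequality $\sup_{\mathcal S}g^2\le C\int_{\mathcal S}(g^2+g'^2)$ gives $\mathbb E^ZY\le C(N_0b^3)^{-1/2}$. Changing one $X_i$ changes $Y$ by at most $C/(N_0b)$. Since $N_0\ge N$, the bounded differences inequality gives $\mathbb P^Z(Y>\delta)\le e^{-c\delta^2Nb^3}$ for any fixed $\delta>0$, once $Nb^3$ is large enough.

Up to $O(b)$, $\mathbb E^Z\tilde f$ and $\mathbb E^Z\tilde S$ are the averages of $f_i$ and $S_i$ over the ball. The ratio of these averages is a convex combination of the $h_i$, so it lies within $Lr^\alpha$ of $h^z$. Hence, for small $\delta,r,b$, on $\{Y\le\delta\}$,

$$\sup_{\mathcal S}|\tilde f/\tilde S-h^z|\le C(\delta+b+r^\alpha).$$

By (H3), $h^z(\theta)-h^z(t)\ge\kappa\eta^2/128$ for $t\in\mathcal S$ with $|t-\theta|\ge\eta/8$. Taking $\delta$ small completes the proof. $\square$

**Proof of Lemma 5.** We construct two priors whose values of $\theta(z)$ differ by $\epsilon$. An observation that is alone at its point $z_l$ will carry no information about which prior was used.

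*Step 1: hazards with a prescribed peak.* Extend $h_0$ by a positive constant beyond $T$. Let $f_0,S_0,\theta_0$ be its density, survival function and peak. Choose $\psi\in C_c^\infty(0,T)$ with

$$\psi(\theta_0)=0,\qquad\psi'(\theta_0)=1,\qquad\psi''(\theta_0)=2S_0'(\theta_0)/S_0(\theta_0).$$

Choose $q\in C_c^\infty(-1,1)$ with $q(u)=u^2/2$ for $|u|\le1/2$. Put $q_b(t)=b^2q((t-\theta_0)/b)$ and

$$S_{\omega,\zeta}=S_0+\omega\psi+\zeta q_b .$$

The hazard of a survival function $S$ is stationary where $S''S-S'^2=0$. For $|\tau|<b/2$, the value of this expression for $S_{\omega,\zeta}$ at $\theta_0+\tau$ is a smooth function $F(\omega,\zeta,\tau)$ that does not depend on $b$. The choice of $\psi$ gives

$$F(\omega,\zeta,0)=\zeta S_0(\theta_0)-\omega^2 .$$

By the implicit function theorem, $F=0$ has a smooth solution $\zeta(\omega,\tau)$ on a fixed neighbourhood of the origin, and

$$\zeta(\omega,0)=\omega^2/S_0(\theta_0),\qquad|\zeta(\omega,\tau)-\zeta(\omega,0)|\le C_1|\tau|.\tag{11}$$

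Set $\delta=(C_0\epsilon)^{1/2}$ and $b=(\epsilon/\kappa_1)^{1/(s-1)}$. The constants are chosen in this order: $C_0$ large (in Step 2), then $\kappa_1$ small, then $\kappa_0$ small. Since $s\ge2$, we have $\epsilon\le\kappa_1b<b/2$.

For $|\omega|\le\delta$ and $0\le\tau\le\epsilon$, (11) gives $|\zeta(\omega,\tau)|\le C_2\epsilon$, where $C_2$ depends on $C_0$. For $|\omega|\le\delta$ and $|\zeta|\le C_2\epsilon$, the function $S_{\omega,\zeta}$ is a survival function. Its density relative to $f_0$ is

$$u_{\omega,\zeta}=1-(\omega\psi'+\zeta q_b')/f_0\in[1/2,3/2].$$

Let $h_{\omega,\tau}$ be the hazard of $S_{\omega,\zeta(\omega,\tau)}$. Since $\|q_b\|_{s+1}\le Cb^{1-s}$,

$$\|h_{\omega,\tau}-h_0\|_s\le C(\delta+C_2\kappa_1),\qquad \|h_{\omega,\tau}-h_{\omega',\tau'}\|_\infty\le C(|\omega-\omega'|+|\tau-\tau'|).\tag{12}$$

The first bound can be made as small as we wish, and $h_{\omega,\tau}'(\theta_0+\tau)=0$. By the slack in (H6), $h_{\omega,\tau}$ therefore satisfies (H1) and (H3), with peak exactly at $\theta_0+\tau$.

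*Step 2: the priors.* Let $p$ be uniform on $K$ distinct points of $[1,2]$. The functions $p,p^2,\dots,p^K$ are linearly independent on this set. So there is a function $A$ with

$$|A|\le e^{-2}/2,\qquad \mathbb E[pA(p)]>0,\qquad \mathbb E[p^jA(p)]=0\quad(2\le j\le K).$$

For $\iota\in\{0,1\}$ and a number $\vartheta\in[-1,1]$ fixed below, put

$$Q_\iota(p)=\tfrac12+\iota\vartheta e^{\lambda p}A(p)\in[0,1].$$

Under prior $\iota$, given $p$, let $\omega$ equal $\delta$ or $-\delta$ with probability $Q_\iota(p)/2$ each, and $0$ otherwise. For every function $G$,

$$(\mathbb E_1-\mathbb E_0)[p^je^{-\lambda p}G(\omega)]=\vartheta\,\mathbb E[p^jA(p)]\Big\{\frac{G(\delta)+G(-\delta)}2-G(0)\Big\}.\tag{13}$$

We choose $\vartheta$ so that

$$\mathbb E_1[pe^{-\lambda p}\zeta(\omega,\epsilon)]=\mathbb E_0[pe^{-\lambda p}\zeta(\omega,0)].\tag{14}$$

This is a linear equation in $\vartheta$. By (11), the two sides differ by at most $2C_1\epsilon$ when $\vartheta=0$. By (11) and (13), the coefficient of $\vartheta$ is at least $\mathbb E[pA(p)](C_0-2C_1)\epsilon$. So for large $C_0$ the solution lies in $[-1,1]$.

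*Step 3: the models.* Under prior $\iota$, draw independent copies $(p_l,\omega_l)$, $1\le l\le M$, of $(p,\omega)$. Put $h^y=h_{\omega(y),\tau(y)}$, where

$$\omega(y)=\sum_l\omega_l\Big(1-\frac{4d(y,z_l)}\rho\Big)_+,\qquad\tau(y)=\iota\epsilon\min\Big\{1,\Big(2-\frac{d(y,z)}r\Big)_+\Big\}.$$

At most one term of the sum is nonzero at any $y$. We have $\omega(z)=0$, $\omega(z_l)=\omega_l$ and $\theta(z)=\theta_0+\iota\epsilon$. Also $h^y=h_0$ when $d(y,z)\ge2r$.

The $\alpha$-Hölder constants of $\omega(\cdot)$ and $\tau(\cdot)$ are at most $8\delta\rho^{-\alpha}$ and $\epsilon r^{-\alpha}$, and $\omega(\cdot)$ vanishes if $M=0$. By the restrictions on $\epsilon$ and since $\beta\ge\alpha$, both constants are at most $C\sqrt{\kappa_0}$. So (12) gives (H2). Moreover,

$$|\tau(y)-\tau(z)|\le\epsilon\mathbf 1\{d(y,z)>r\}\le\kappa_0d(y,z)^\beta,$$

which gives (H4).

Let $\mu_{\rm out}$ be a probability measure on a ray from $z$, carried by $\{d(\cdot,z)\ge2r\}$, with $\mu_{\rm out}(B(z,u))\ge2\varphi(u)$ for $2r\le u\le1$. Let $\mu$ be $\mu_{\rm out}$ plus atoms of mass $m_0$ at $z$ and $mp_l$ at each $z_l$. Its total mass lies in $[1,2]$. By (9), the normalized measure satisfies $\phi_z\ge\varphi$. Thus every model drawn from either prior belongs to the class.

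*Step 4: distance between the mixtures.* Suppose that the covariates form a Poisson process of intensity $2n\mu$, with lifetimes attached according to $h^y$. Under each mixture, the data at $z$, at the different $z_l$, and outside $B(z,r)$ are independent. The outside part has the same law under both mixtures. Write $\mathsf H^2$ for the squared Hellinger distance, which is subadditive over independent components.

The data at $z$ form a Poisson process of lifetimes. Since $\int q_b'^2\le Cb^3$, they contribute at most

$$2nm_0\int\big(u_{0,\zeta(0,\epsilon)}^{1/2}-1\big)^2f_0\le Cnm_0\epsilon^2b^3 .$$

At a point $z_l$, the density of observing exactly $j$ lifetimes $x_1,\dots,x_j$, relative to $f_0^{\otimes j}$, is $\lambda^jD_{\iota,j}/j!$, where

$$D_{\iota,j}=\mathbb E_\iota\Big[p^je^{-\lambda p}\prod_{i=1}^ju_{\omega,\zeta(\omega,\iota\epsilon)}(x_i)\Big]\ge e^{-2}2^{-j}.$$

We compare $D_{1,j}$ with $D_{0,j}$.

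- For $j=0$ they agree, because $p$ has the same law under both priors.
- For $j=1$ they agree, because $u_{\omega,\zeta}$ is affine in $(\omega,\zeta)$, $\omega$ is symmetric given $p$, and (14) holds.
- For $j\ge2$, replace $\zeta(\omega,\iota\epsilon)$ by $0$, one factor at a time. This changes $D_{\iota,j}$ by at most $C^j\epsilon b^{3/2}$ in $L^2(f_0^{\otimes j})$. By (13), the two resulting expressions agree for $j\le K$, and they differ by at most $C^j$ for $j>K$.

Bounding $\mathsf H^2$ by the chi-square divergence, each $z_l$ contributes at most

$$C\sum_{j\ge2}\frac{(C\lambda)^j}{j!}\big(\epsilon^2b^3+\mathbf 1\{j>K\}\big)\le C(\lambda^2\epsilon^2b^3+\lambda^{K+1}).$$

Now $\epsilon^2b^3=\kappa_1^{-3/(s-1)}\epsilon^{1/\gamma}$. So (10) gives $\mathsf H^2\le C\kappa_0$ for the whole experiment, with $C$ independent of $\kappa_0$. For small $\kappa_0$, the total variation distance is at most $1/4$.

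*Step 5: reduction to $n$ observations.* Given the model, the number of Poisson points has mean at least $2n$. It is less than $n$ with probability at most $2/n\le1/8$. Otherwise, $n$ points chosen at random form an independent sample from the normalized law, and any estimate $\check\theta$ can be applied to them.

The two values of $\theta(z)$ differ by $\epsilon$. Le Cam's two-point argument, applied to the two mixtures, gives

$$\sup\mathbb P(|\check\theta-\theta(z)|\ge\epsilon/2)\ge\frac{1-1/4}2-\frac18=\frac14 .$$

Hence $\mathcal R_n\ge\epsilon/8$. $\square$

**Proof of Lemma 6.** Let $J_i=\mathbf 1\{X_i>\theta+b\}$ and

$$U=\sum_{i,j}w_{ij}\,k_b'(\theta-X_i)J_j .$$

The difference $\bar H_b(\theta-X_j)-J_j$ is bounded and vanishes unless $|X_j-\theta|\le b$. So $\widehat\Psi(\theta)-U$ is a weighted pair sum whose kernel has second moment $O(b^{-2})$. By Lemma 2 its variance is $O(1/(Nb^2))=o(v^2)$.

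Condition on $J=(J_i)$. If $J_i=1$, then $k_b'(\theta-X_i)=0$. If $J_i=0$, its conditional mean is

$$\mu_i=\frac{(k_b*f_i')(\theta)}{1-S_i(\theta+b)},$$

which is bounded because $S_i(\theta+b)\to S<1$ uniformly. Its conditional variance is $b^{-3}\{f\int k'^2/(1-S)+o(1)\}$, uniformly in $i$.

By Lemma 2, $\mathbb E^Z[U\mid J]=\sum w_{ij}\mu_i(1-J_i)J_j$ has variance $O(1/N)=o(v^2)$. Put $\bar J_i=N\sum_jw_{ij}J_j\in[0,1]$. Then

$$\xi_n=\frac1{Nv}\sum_i(1-J_i)\bar J_i\{k_b'(\theta-X_i)-\mu_i\}+o_{\mathbb P}(1),$$

where the sum runs over the $N$ observations that share a cell with another. Given $J$, its terms are independent and centred. After normalization they are bounded by $C(Nb)^{-1/2}\to0$, and the conditional variance is

$$\Big\{\frac{f\int k'^2}{1-S}+o(1)\Big\}V_n,\qquad V_n=\frac1N\sum_i(1-J_i)\bar J_i^2 .$$

For $i$ in cell $l$, the variable $\bar J_i$ is an average of $n_l-1$ independent indicators, and it is independent of $J_i$. Hence

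$$\mathbb E^ZV_n=(1-S)\{S^2+\pi_nS(1-S)\}+o(1).$$

Changing one $J_j$ changes $V_n$ by at most $3/N$, so $\operatorname{Var}^ZV_n=O(1/N)$ by the Efron–Stein inequality. The conditional variance therefore converges in probability to the stated value. Lindeberg's theorem, applied given $J$, completes the proof. $\square$
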